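# A short convergence proof for the hybrid extragradient method for hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence theorem of Ceng, Latif, Ansari and Yao for their multistep hybrid extragradient algorithm in a Hilbert space. The algorithm solves a strongly monotone Lipschitzian variational inequality over the common solutions, assumed to exist, of finitely many generalized mixed equilibrium problems, finitely many variational inclusions, a general system of variational inequalities, and the fixed point problem of a strict pseudocontraction. We obtain all three conclusions of the theorem under the original hypotheses, which require inverse-strongly monotone data and slowly varying parameters. The constraints are represented by one family of nonexpansive mappings, indexed by a compact set and all having the same fixed points. A single scalar recursion gives the theorem's estimate for successive iterates, and strong convergence follows from that estimate by monotonicity. The proof also shows that two of the original parameter conditions can be dropped.

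**MSC:** 47H09; 47J20; 47J25; 49J40

**Keywords:** hierarchical variational inequalities; hybrid extragradient algorithm; generalized mixed equilibrium problems; variational inclusions; strict pseudocontractions

## 1 Introduction and formulations

### 1.1 Variational inequalities and equilibrium problems

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. For $A:C\to H$, we write $\mathrm{VI}(C,A)$ for the set of $x\in C$ that satisfy the variational inequality $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

Adding a bifunction $\Theta:C\times C\to\mathbb R$, as in the equilibrium problem of Blum and Oettli [1], and a function $\varphi:C\to\mathbb R\cup\{+\infty\}$ leads to the generalized mixed equilibrium problem. Its solution set $\mathrm{GMEP}(\Theta,\varphi,A)$ consists of the $x\in C$ with $\varphi(x)<\infty$ and
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$

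We call $(\Theta,\varphi)$ *admissible* if $\varphi$ is proper, convex and lower semicontinuous, if for all $x,y,z\in C$

- (A1) $\Theta(x,x)=0$,
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$,
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$,
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous,

and if one of the following holds:

- (B1) given $x\in H$ and $r>0$, there is $y_x\in C$ such that $\Theta(z,y_x)+\varphi(y_x)+\frac1r\langle y_x-z,z-x\rangle<\varphi(z)$ for all $z\in C$ outside some bounded set;
- (B2) $C$ is bounded.

**Proposition 1.1** (see [2, 3]) *If $(\Theta,\varphi)$ is admissible, $r>0$ and $x\in H$, then exactly one $z\in C$ with $\varphi(z)<\infty$ satisfies*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.\tag{1.2}$$

This point is denoted by $T_r^{(\Theta,\varphi)}x$. We quote the proposition only so that the mappings in the algorithm are defined. All the properties of $T_r^{(\Theta,\varphi)}$ that we need are proved in Section 2.

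### 1.2 General system of variational inequalities

Given $F_1,F_2:C\to H$ and $\nu_1,\nu_2>0$, Ceng, Wang and Yao [4] studied the pairs $(x,y)\in C\times C$ for which
$$\langle\nu_1F_1y+x-y,z-x\rangle\ge0,\qquad\langle\nu_2F_2x+y-x,z-y\rangle\ge0,\qquad\forall z\in C.$$
Let $P_C$ be the metric projection onto $C$, and put
$$G_j:=P_C(I-\nu_jF_j),\qquad G:=G_1G_2.$$
The two inequalities say that $x=G_1y$ and $y=G_2x$. The system is therefore represented by the fixed point set $\mathrm{GSVI}(G):=\mathrm{Fix}(G)$.

### 1.3 Hierarchical variational inequalities

In a hierarchical variational inequality problem (HVIP), the constraint set is given implicitly, as a set of fixed points. Two basic methods for such problems are Yamada's hybrid steepest-descent method [5] and Moudafi's viscosity method [6]. Schemes with two vanishing parameters were studied by Moudafi and Maingé [7] and by Cianciaruso, Marino, Muglia and Yao [8].

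One of the constraints below is the fixed point set of a $\xi$-*strictly pseudocontractive* mapping $T:C\to C$. This means that $\xi\in[0,1)$ and
$$\|Tx-Ty\|^2\le\|x-y\|^2+\xi\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in C.\tag{1.3}$$

### 1.4 Variational inclusions

A set-valued mapping $R$ is monotone if $\langle u-u',z-z'\rangle\ge0$ whenever $u\in Rz$ and $u'\in Rz'$. It is maximal monotone if, in addition, $I+rR$ has range $H$ for every $r>0$. The resolvent $J_{R,r}:=(I+rR)^{-1}$ is then defined on $H$, and monotonicity makes it single-valued. For $B:C\to H$ and $R:C\to2^H$, the solution set of the associated variational inclusion is
$$\mathrm I(B,R):=\{x\in C:0\in Bx+Rx\}.$$

### 1.5 Problem to be considered

Ceng, Latif, Ansari and Yao [9] studied the following problem. We include in it the assumptions on the data that they use for convergence.

**Problem 1.1** Let $M,N$ be positive integers. For $1\le k\le M$, $1\le i\le N$ and $j=1,2$, assume that

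1. $(\Theta_k,\varphi_k)$ is admissible and $A_k:H\to H$ is $\mu_k$-inverse-strongly monotone;
2. $R_i:C\to2^H$ is maximal monotone and $B_i:C\to H$ is $\eta_i$-inverse-strongly monotone;
3. $F_j:C\to H$ is $\zeta_j$-inverse-strongly monotone and $0<\nu_j<2\zeta_j$;
4. $T:C\to C$ is $\xi$-strictly pseudocontractive and $S:H\to H$ is nonexpansive;
5. $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $0<\mu<2\eta/\kappa^2$, and $0\le\gamma<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$;
6. the following set is nonempty:
$$\Omega:=\bigcap_{k=1}^M\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_{i=1}^N\mathrm I(B_i,R_i)\cap\mathrm{GSVI}(G)\cap\mathrm{Fix}(T).$$

One seeks $x^*\in\Omega$ with
$$\langle(\mu F-\gamma S)x^*,p-x^*\rangle\ge0,\qquad\forall p\in\Omega.\tag{1.4}$$

The main result of [9], restated as Theorem 3.1 below, concerns an algorithm with vanishing parameters $\lambda_n$ and $\alpha_n=O(\lambda_n)$. For slowly varying parameters it asserts that (a) $\|x_{n+1}-x_n\|=o(\alpha_n)$, (b) the weak cluster points of $\{x_n\}$ lie in $\Omega$, and (c) $x_n$ converges strongly to the unique solution of (1.4). The original proof takes about twenty pages, most of them spent on separate estimates for the individual constraints.

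The shortest alternative that we know of goes through abstract convergence theorems for sequences of mappings, such as those of Aoyama and Kimura [10] and Aoyama and Kohsaka [11]. Sulaver [12] has recently written out an argument of this kind for a related algorithm. It combines a descent estimate for the composite mapping, a recursion for $\|x_n-x^*\|^2$, and a subsequence argument of the type introduced by Maingé [13]. These methods ask much less of the variation of the parameters. They do not give (a), however, so a proof of the full theorem along these lines needs both their machinery and a proof of (a).

We show that once (a) is proved, this machinery is unnecessary. By (a), the iterate $x_n$ satisfies a regularized fixed point equation up to an error $o(\lambda_n)$. Monotonicity then turns weak convergence of a subsequence into strong convergence. Weak limits are identified by letting the parameters converge as well, so that only one nonexpansive mapping has to be considered.

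The individual ideas are known. The passage from weak to strong convergence follows Browder's argument for implicit approximations [14]. Dividing $x_n-x_{n+1}$ by the small parameter and using monotonicity is the technique of [7, 8], which are the closest antecedents of our Step 3. Our contribution is to reduce the whole theorem of [9] to these ideas by means of two elementary lemmas.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $\omega_w(x_n)$ is the set of weak cluster points of $\{x_n\}$.

**Definition 2.1** Let $\sigma>0$. A mapping $A$ is *$\sigma$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\sigma\|x-y\|^2$ on its domain. It is *$\sigma$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\sigma\|Ax-Ay\|^2$ there, in which case it is $1/\sigma$-Lipschitzian.

The first lemma contains two standard estimates for a forward-backward step; for the first one, compare [15].

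**Lemma 2.1** *Let $R$ be maximal monotone, let $E\subset H$, and let $A:E\to H$ be $\sigma$-inverse-strongly monotone. For $r>0$ put $Q_r:=J_{R,r}(I-rA)$. Then $\mathrm{Fix}(Q_r)=\{x\in E:0\in Ax+Rx\}$, and for $x,x'\in E$ and $r,s>0$,*
$$\|Q_rx-Q_rx'\|^2+\Big(1-\frac r{2\sigma}\Big)\|(x-x')-(Q_rx-Q_rx')\|^2\le\|x-x'\|^2,\tag{2.1}$$
$$\|Q_rx-Q_sx\|\le\frac{|r-s|}r\|x-Q_rx\|.\tag{2.2}$$

*Proof* The equation $z=Q_rx$ means that $(x-z)/r-Ax\in Rz$. This identifies the fixed points.

Put $h=x-x'$, $d=Q_rx-Q_rx'$, $e=h-d$ and $g=Ax-Ax'$. Monotonicity of $R$ gives $\langle e-rg,d\rangle\ge0$, so
$$\langle e,d\rangle\ge r\langle g,h-e\rangle\ge r\big(\sigma\|g\|^2-\|g\|\|e\|\big)\ge-\frac r{4\sigma}\|e\|^2.$$
Substituting this in $\|h\|^2=\|d\|^2+2\langle e,d\rangle+\|e\|^2$ proves (2.1).

For $z=Q_rx$ and $z'=Q_sx$, monotonicity gives $\langle(x-z)/r-(x-z')/s,z-z'\rangle\ge0$. Equivalently, $\|z-z'\|^2\le(s/r-1)\langle x-z,z-z'\rangle$, which implies (2.2). ∎

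Thus $Q_r$ is nonexpansive for $r\le2\sigma$, and for $r<2\sigma$,
$$\|Q_rx-Q_rx'\|=\|x-x'\|\quad\Longrightarrow\quad Q_rx-Q_rx'=x-x'.\tag{2.3}$$

**Remark 2.1** Lemma 2.1 covers all four kinds of constraints.

(a) It applies directly to $J_{R_i,r}(I-rB_i)$, whose fixed point set is $\mathrm I(B_i,R_i)$.

(b) Let $(\Theta,\varphi)$ be admissible. Following the device used in [16], put
$$Rz:=\{u\in H:\Theta(z,y)+\varphi(y)-\varphi(z)\ge\langle u,y-z\rangle\ \ \forall y\in C\}$$
if $z\in C$ and $\varphi(z)<\infty$, and $Rz:=\emptyset$ otherwise. For $u\in Rz$ and $u'\in Rz'$, test the two inequalities at $z'$ and $z$ and add them. By (A2), $\langle u-u',z-z'\rangle\ge0$. Moreover, (1.2) says that $(x-z)/r\in Rz$. Hence $R$ is maximal monotone and $J_{R,r}=T_r^{(\Theta,\varphi)}$. So the lemma applies to $T_r^{(\Theta,\varphi)}(I-rA)$, whose fixed point set is $\mathrm{GMEP}(\Theta,\varphi,A)$ by (1.1).

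(c) For $\Theta=0$ and $\varphi=0$, the resolvent in (b) is $P_C$. Hence $G_1$ and $G_2$ are nonexpansive and have property (2.3).

(d) Expanding (1.3) shows that $I-T$ is $\frac{1-\xi}2$-inverse-strongly monotone. Taking $R=0$, we see that $T_t:=(1-t)I+tT$ is nonexpansive, with fixed point set $\mathrm{Fix}(T)$, for $0<t\le1-\xi$.

We now combine the constraints of Problem 1.1. Fix $\delta_*>0$ and intervals $[c_k,d_k]\subset(0,2\mu_k)$ and $[a_i,b_i]\subset(0,2\eta_i)$. Put $m=M+N$ and
$$Q^k_r:=T_r^{(\Theta_k,\varphi_k)}(I-rA_k):H\to C,\qquad Q_r^{M+i}:=J_{R_i,r}(I-rB_i):C\to C.$$
Let $K$ be the set of $\theta=(\beta,\delta,r_1,\dots,r_m)\in\mathbb R^{m+2}$ such that
$$\beta\ge0,\qquad\delta_*\le\delta\le(1-\xi)(1-\beta),\qquad r_k\in[c_k,d_k],\qquad r_{M+i}\in[a_i,b_i].$$
This set is compact, and $\beta<1$ on it. We use the $\ell^1$-norm $|\cdot|$ on $\mathbb R^{m+2}$. For $\theta\in K$, define mappings on $H$ by
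$$U:=GQ^m_{r_m}\cdots Q^1_{r_1},\qquad W_\theta:=\beta I+(1-\beta-\delta)U+\delta TU.$$

Part (i) of the next lemma uses the classical argument for the fixed points of a composition; compare Bruck and Reich [17].

**Lemma 2.2** *Under the assumptions of Problem 1.1:*

(i) *for each $\theta\in K$, the mapping $W_\theta$ is nonexpansive and $\mathrm{Fix}(W_\theta)=\Omega$;*

(ii) *there is a constant $L$ such that $\|W_\theta x-W_{\theta'}x\|\le L|\theta-\theta'|\,\|x-p\|$ for all $\theta,\theta'\in K$, $x\in H$ and $p\in\Omega$.*

*Proof* (i) With $t=\delta/(1-\beta)\in(0,1-\xi]$, we have $W_\theta=\beta I+(1-\beta)T_tU$. By Remark 2.1, the mappings $Q^j_{r_j}$, $G$ and $T_t$ are nonexpansive and fix every point of $\Omega$. The same is therefore true of $W_\theta$.

Conversely, let $W_\theta w=w$, so that $T_tUw=w$. Choose $p\in\Omega$, and put $w_0=w$ and $w_j=Q^j_{r_j}w_{j-1}$. Then
$$\|w-p\|\le\|Gw_m-p\|\le\|w_m-p\|\le\dots\le\|w_0-p\|=\|w-p\|,$$
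so equality holds throughout. By (2.3), $w_j=w_{j-1}$ for every $j$, and thus each $Q^j_{r_j}$ fixes $w$. Next, $\|Gw-Gp\|=\|w-p\|$, so neither factor of $G$ decreases the distance. Applying (2.3) to both factors gives $Gw-Gp=G_2w-G_2p=w-p$, that is, $Gw=w$. Finally $w=T_tUw=T_tw$, so $Tw=w$. Hence $w\in\Omega$.

(ii) The points $Ux$ and $Q^j_{r_j}\cdots Q^1_{r_1}x$ lie within distance $\|x-p\|$ of $p$. By (2.2) and the nonexpansivity of the subsequent mappings, replacing one $r_j$ by $r_j'$ moves $W_\theta x$ by at most $2\|x-p\|\,|r_j-r_j'|/r_j$. Also,
$$W_\theta x=Ux+\beta(x-Ux)-\delta(I-T)Ux$$
is affine in $(\beta,\delta)$, and both $\|x-Ux\|$ and $\|(I-T)Ux\|$ are at most $2\|x-p\|/(1-\xi)$. Changing $r_1,\dots,r_m$ in turn and then $(\beta,\delta)$ proves (ii), with $L=2/\min_{i,k}\{1-\xi,a_i,c_k\}$. ∎

## 3 Algorithms and convergence results

In this section, we state the algorithm and the convergence theorem of [9] and give the new proof.

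**Algorithm 3.1** ([9]) Let the assumptions of Problem 1.1 hold, and let $V:H\to H$ be a contraction. Take sequences $\{\alpha_n\},\{\lambda_n\}\subset(0,1]$ and $\{\beta_n\},\{\gamma_n\},\{\delta_n\}\subset[0,1]$, together with $\{r_{k,n}\}\subset[c_k,d_k]\subset(0,2\mu_k)$ and $\{\lambda_{i,n}\}\subset[a_i,b_i]\subset(0,2\eta_i)$. Starting from any $x_0\in H$, compute
$$\begin{cases}
u_n=T^{(\Theta_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}A_M)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}A_1)x_n,\\
v_n=J_{R_N,\lambda_{N,n}}(I-\lambda_{N,n}B_N)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_n,\\
y_n=\beta_nx_n+\gamma_nGv_n+\delta_nTGv_n,\\
x_{n+1}=\lambda_n\gamma\big(\alpha_nVx_n+(1-\alpha_n)Sx_n\big)+(I-\lambda_n\mu F)y_n.
\end{cases}\tag{3.1}$$

**Theorem 3.1** ([9, Theorem 3.1]) *Let $\{x_n\}$ be generated by Algorithm 3.1, and suppose that*

(i) $\lambda_n\to0$, $\ \sum_n\lambda_n=\infty$ *and* $\frac1{\lambda_n}\big|1-\frac{\alpha_{n-1}}{\alpha_n}\big|\to0$;

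(ii) $\limsup_n\frac{\alpha_n}{\lambda_n}<\infty$, $\ \frac1{\lambda_n}\big|\frac1{\alpha_n}-\frac1{\alpha_{n-1}}\big|\to0$ *and* $\frac1{\alpha_n}\big|1-\frac{\lambda_{n-1}}{\lambda_n}\big|\to0$;

(iii) $\frac{|\beta_n-\beta_{n-1}|}{\lambda_n\alpha_n}\to0$ *and* $\frac{|\gamma_n-\gamma_{n-1}|}{\lambda_n\alpha_n}\to0$;

(iv) $\frac{|\lambda_{i,n}-\lambda_{i,n-1}|}{\lambda_n\alpha_n}\to0$ *and* $\frac{|r_{k,n}-r_{k,n-1}|}{\lambda_n\alpha_n}\to0$ *for all $i$ and $k$;*

(v) $\beta_n+\gamma_n+\delta_n=1$ *and* $(\gamma_n+\delta_n)\xi\le\gamma_n$ *for all $n$;*

(vi) $\{\beta_n\}\subset[a,b]\subset(0,1)$ *and* $\liminf_n\delta_n>0$.

*Then*

(a) $\|x_{n+1}-x_n\|/\alpha_n\to0$;

(b) $\omega_w(x_n)\subset\Omega$;

(c) *HVIP (1.4) has exactly one solution $x^*\in\Omega$, and $x_n\to x^*$.*

*Proof* Put
$$\theta_n:=(\beta_n,\delta_n,r_{1,n},\dots,r_{M,n},\lambda_{1,n},\dots,\lambda_{N,n}).$$
Condition (v) gives $\delta_n\le(1-\xi)(1-\beta_n)$. By (vi), after discarding finitely many terms we may assume that $\delta_n\ge\delta_*>0$ for all $n$. Then $\theta_n\in K$ and $y_n=W_nx_n$, where $W_n:=W_{\theta_n}$. The last limits in (i) and (ii), together with (iii)–(v), give
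$$\Delta_n:=|\lambda_n-\lambda_{n-1}|+|\alpha_n-\alpha_{n-1}|+|\theta_n-\theta_{n-1}|=o(\lambda_n\alpha_n).\tag{3.2}$$

The algorithm now reads $x_{n+1}=\Phi_nx_n$, where
$$\Phi_n:=W_n+\lambda_nf_n,\qquad f_n:=\gamma\big(\alpha_nV+(1-\alpha_n)S\big)-\mu FW_n.$$
Set $\chi:=\tau-\gamma\in(0,1]$ and $D:=\mu F-\gamma S$. As in [5], expanding the square gives
$$\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$
Hence $I-\lambda_n\mu F=(1-\lambda_n)I+\lambda_n(I-\mu F)$ is $(1-\tau\lambda_n)$-Lipschitzian, and so $\Phi_n$ is $(1-\chi\lambda_n)$-Lipschitzian. Likewise $I-D=(I-\mu F)+\gamma S$ is $(1-\chi)$-Lipschitzian, so $D$ is Lipschitzian and $\chi$-strongly monotone.

The argument has four steps.

**Step 1.** *The sequence $\{x_n\}$ is bounded.*

Fix $p\in\Omega$. Since $W_np=p$, the number $L_0:=\sup_n\|f_np\|$ is finite and $\|\Phi_np-p\|\le\lambda_nL_0$. Thus
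$$\|x_{n+1}-p\|\le(1-\chi\lambda_n)\|x_n-p\|+\lambda_nL_0\le\max\{\|x_n-p\|,L_0/\chi\}.$$
So $\{x_n\}$ is bounded, and therefore so are $\{y_n\}$, $\{(V-S)x_n\}$ and $\{f_nx_n\}$.

**Step 2.** *Assertion (a) holds.*

We have the identity
$$\begin{aligned}\Phi_nx-\Phi_{n-1}x={}&(\lambda_n-\lambda_{n-1})f_{n-1}x+\lambda_n\gamma(\alpha_n-\alpha_{n-1})(V-S)x\\&+(I-\lambda_n\mu F)W_nx-(I-\lambda_n\mu F)W_{n-1}x.\end{aligned}$$
At $x=x_{n-1}$ its norm is $O(\Delta_n)$, by Step 1 and Lemma 2.2(ii). Hence (3.2) gives
$$\|x_{n+1}-x_n\|\le(1-\chi\lambda_n)\|x_n-x_{n-1}\|+o(\lambda_n\alpha_n).$$

Put $s_n=\|x_{n+1}-x_n\|/\alpha_n$ and $t_n=\chi\lambda_n/2$. By (i), $\alpha_{n-1}/\alpha_n\le1+t_n$ for large $n$. Since $(1-2t_n)(1+t_n)\le1-t_n$, division by $\alpha_n$ yields
$$s_n\le(1-t_n)s_{n-1}+o(t_n).$$
We conclude in the usual way (compare [18]). For any $\varepsilon>0$, we have $s_n-\varepsilon\le(1-t_n)(s_{n-1}-\varepsilon)$ for all large $n$. Iterating this and using $\sum_nt_n=\infty$ gives $\limsup_ns_n\le\varepsilon$. This proves (a).

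**Step 3.** *There is a sequence $e_n\to0$ in $H$ such that*
$$\langle Dx_n,x_n-p\rangle\le\langle e_n,x_n-p\rangle,\qquad\forall p\in\Omega.\tag{3.3}$$

Since $\alpha_n=O(\lambda_n)$, we have $\alpha_n\to0$, and (a) gives $\|x_{n+1}-x_n\|=o(\lambda_n)$. From $x_{n+1}=y_n+\lambda_nf_nx_n$ we first obtain $x_n-y_n\to0$, and then
$$e_n:=Dx_n+\frac{x_n-y_n}{\lambda_n}=\frac{x_n-x_{n+1}}{\lambda_n}+\gamma\alpha_n(V-S)x_n+\mu(Fx_n-Fy_n)\to0.$$
For $p\in\Omega$ we have $\|y_n-p\|\le\|x_n-p\|$, and so
$$\langle x_n-y_n,x_n-p\rangle=\|x_n-p\|^2-\langle y_n-p,x_n-p\rangle\ge0.$$
This is (3.3).

**Step 4.** *Assertions (b) and (c) hold.*

Let $x_n\rightharpoonup w$ along a subsequence. Since $K$ is compact, we may pass to a further subsequence along which $\theta_n\to\theta\in K$. The next limits are taken along this subsequence.

By Lemma 2.2 and $x_n-y_n\to0$,
$$\|x_n-W_\theta w\|\le\|x_n-y_n\|+\|W_nx_n-W_nw\|+\|W_nw-W_\theta w\|\le\|x_n-w\|+o(1).$$
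As in Opial's proof of demiclosedness [19], it follows that
$$\|w-W_\theta w\|^2+2\langle x_n-w,w-W_\theta w\rangle=\|x_n-W_\theta w\|^2-\|x_n-w\|^2\le o(1).$$
The inner product tends to $0$, so $w\in\mathrm{Fix}(W_\theta)=\Omega$. This proves (b).

We may therefore take $p=w$ in (3.3), which gives
$$\chi\|x_n-w\|^2\le\langle Dx_n-Dw,x_n-w\rangle\le\langle e_n-Dw,x_n-w\rangle\to0.$$
So the subsequence converges strongly. Passing to the limit in (3.3), we get $\langle Dw,w-p\rangle\le0$ for every $p\in\Omega$. Thus $w$ solves (1.4).

If $w$ and $w'$ both solve (1.4), adding their inequalities gives
$$\chi\|w-w'\|^2\le\langle Dw-Dw',w-w'\rangle\le0,$$
so $w=w'$. By Step 1, every subsequence of $\{x_n\}$ has a weakly convergent subsequence. Hence (1.4) has exactly one solution $x^*$, and every subsequence of $\{x_n\}$ has a further subsequence converging strongly to $x^*$. This proves (c). ∎

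The proof yields slightly more than the original statement.

**Corollary 3.1** *Theorem 3.1 remains true if the conditions $\frac1{\lambda_n}\big|\frac1{\alpha_n}-\frac1{\alpha_{n-1}}\big|\to0$ and $\{\beta_n\}\subset[a,b]\subset(0,1)$ are deleted and $V$ is only assumed to be nonexpansive, all other hypotheses being kept.*

*Proof* Neither deleted condition was used above, and the only property of $V$ that was used is nonexpansivity. ∎

**Remark 3.1** For $\lambda_n=\alpha_n=(n+1)^{-q}$, conditions (i) and (ii) require $0<q<\frac12$, whereas Corollary 3.1 allows $0<q<1$. The corollary also covers cases in which no descent inequality
$$\|W_nx-p\|^2\le\|x-p\|^2-\varepsilon\|x-W_nx\|^2,\qquad\varepsilon>0,$$
is available. For example, take $C=H\ne\{0\}$, $T=-I$, $\xi=0$, $\beta_n=\gamma_n=0$ and $\delta_n=1$, and let the data of all the other constraints be zero. Then $W_n=-I$.

**Remark 3.2** Apart from the existence of the resolvents in (3.1) and the weak sequential compactness of bounded sets, the proof is self-contained. It dispenses with the following parts of the earlier arguments.

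(a) No residual of an individual constraint is estimated along the iterates, and no limit is taken in an equilibrium inequality or in the graph of $B_i+R_i$. Steps 3 and 4 of [9] are replaced by the equality case in Lemma 2.2(i) and the first half of our Step 4.

(b) There is no recursion for $\|x_n-x^*\|^2$ as in [9, 12], no reduction to Halpern's iteration as in [10], and no selection of indices as in [12, 13]. The only recursion whose limit has to be found is the one that proves assertion (a).

(c) The closedness and convexity of $\Omega$, the existence theorem for strongly monotone variational inequalities, and Minty's lemma are not needed. The solvability of (1.4) is obtained from the iteration itself.
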